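# Approximating Unbounded Until over the Stability Operators of Markov Jump Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** PCTL for Markov jump linear systems (MJLSs) has recently been equipped with stability operators, which label a state by the long-run average of its first or second moment. The known algorithms stop short of the unbounded until, which is Skolem-hard for polytope labels. We ask what remains of this obstacle when stability operators and mode labels are the only atomic propositions. For rational MJLSs with bounded second moments, we prove that first-moment labels stop changing along a path at an exponential rate that is independent of the initial state. The same holds for second-moment labels if every almost surely stable state is mean-square stable, a condition that we decide in polynomial time. Under these assumptions, every unbounded until, nested or not, can be replaced by a bounded one with a singly exponential step bound, up to any given tolerance in the probability thresholds. For irreducible chains and invertible dynamics, the condition is also necessary for a state-independent step bound. Exact model checking remains undecidable. Even approximation becomes impossible if the condition is dropped, if only first absolute moments are bounded, or if polytope labels are admitted.

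## 1 Introduction

Markov jump linear systems (MJLSs) describe plants whose linear dynamics are selected, step by step, by a finite Markov chain [8]. Their classical stability theory returns one verdict for the whole state space. Becker and Hermanns [4] recently made this verdict depend on the state. They extend probabilistic computation tree logic (PCTL) by propositions $\mathcal E_\Pi$ and $\mathcal V_\Xi$, which hold if the long-run average of the first or second moment lies in the polytope $\Pi$ or $\Xi$. They give algorithms for these propositions and for the step-bounded temporal operators. The unbounded until is left open, because reaching a polytope is linked to the Skolem problem already for a single mode [7].

That obstacle concerns labels on the *current* value of the state. With a single mode, the stability labels are constant along every path, so they cannot encode it. Under random switching they do change, but in a constrained way: a long-run expected value is a forecast, and successive forecasts form a martingale. This suggests a question that, to the best of our knowledge, has not been asked. *Can the unbounded until be checked if the continuous state is observed only through the stability operators?*

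We answer it for rational MJLSs with bounded second moments. This setting covers, in any rational MJLS, every finite set of rational initial states that each satisfy some $\mathcal V_\Xi$. We prove that the truth value of $\mathcal E_\Pi$ changes after step $k$ with probability at most $2b\,e^{-k/K}$. Here $b$ counts the inequalities describing $\Pi$, and $K$ is singly exponential in the size of the system. The initial state and its distance to the boundary of $\Pi$ play no role. The same bound holds for $\mathcal V_\Xi$ provided that there is no *phantom state*, meaning a state that is stable almost surely but not in mean square.

Under these assumptions, the full logic over stability and mode labels reduces to its step-bounded fragment, up to any tolerance in the probability thresholds. We also show that the tolerance cannot be removed, and that none of the assumptions can simply be dropped.

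Section 2 fixes the setting. Section 3 studies how stability labels evolve along a path. Section 4 derives the model-checking procedure and its limits. All proofs are in the Appendix.

**Related Work.** *Infinite-horizon properties of general Markov processes* are reduced to finite horizons by Tkachev and Abate [15], using contractivity, absorbing sets and excessive functions. We adopt their sub- and super-satisfaction sets for nested formulas.

*Decisive and eager Markov chains* [1,2] allow reachability probabilities and rewards to be approximated by path enumeration. Faure, Finkel and Ye [9] obtain a priori horizons, in particular for well-structured systems. Our Theorem 3 is an eagerness bound that is uniform over the state space. The usual enumeration needs to recognize the states from which the target is unreachable, and Theorem 6 rules this out in our setting.

*Martingales generated by matrix products* appear in the approximation of the total variation distance by Chen and Kiefer [6] and in work on normal sequences [5], in both cases for non-negative matrices. Our central estimate resembles Guivarc'h's regularity theorem for stationary measures [10], which concerns invertible matrices under irreducibility and proximality assumptions. We need singular and reducible matrices, and explicit constants.

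*The gap between moments and typical paths* is analysed for scalar multiplicative rewards in [3]. For irreducible matrix families, related rigidity phenomena are studied by Morris [11] and by Protasov and Voynov [14], who recognize constant spectral radius in polynomial time. Our test for phantom states is a relative of theirs that needs no irreducibility.

## 2 Background

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Applied to a word, $|\cdot|$ is its length, and applied to a system or formula, its bit size. The empty word is $\varepsilon$. By $\mathrm{poly}$ we denote a fixed polynomial, independent of the input, which may be enlarged from one use to the next.

**MJLSs.** An MJLS $\mathfrak J=(P,\{A_1,\dots,A_m\})$ consists of a stochastic $m\times m$ matrix $P$ and $n\times n$ matrices $A_\theta$. Throughout, their entries are rational. A state $s=(x,\theta)\in\mathbb R^n\times\{1,\dots,m\}$ moves to $(A_\theta x,\theta')$ with probability $P(\theta,\theta')$. We write $s_k=(x_k,\theta_k)$ for the state at step $k$, and $\Pr_s$ and $\mathbb E_s$ for probability and expectation when $s_0=s$.

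**Switching by Letters.** It is convenient to drive the chain by independent letters. Each row of $P$ partitions $[0,1)$ into consecutive intervals, one per successor mode. Let $\Sigma$ be the common refinement of these partitions. It has at most $m^2$ cells, and each cell $a$ selects a successor $\theta\cdot a$ for every mode $\theta$. Let $p_a$ be the length of $a$, and let $p=\min_a p_a\ge 2^{-\mathrm{poly}(|\mathfrak J|)}$.

Put $(x,\theta)\cdot a=(A_\theta x,\theta\cdot a)$ and extend this to words. If $a_1,a_2,\dots$ are independent with distribution $(p_a)$ and $W_k=a_1\cdots a_k$, then $s_k=s\cdot W_k$ is the process of $\mathfrak J$.

**Stability Operators.** We call the limits
$$\mu(s)=\lim_{k\to\infty}\frac1{k+1}\sum_{i=0}^k\mathbb E_s[x_i],\qquad \nu(s)=\lim_{k\to\infty}\frac1{k+1}\sum_{i=0}^k\mathbb E_s[x_ix_i^{\mathsf T}]$$
the *forecasts* of $s$. As in [4], $s\vDash\mathcal E_\Pi$ iff $\mu(s)$ exists and lies in $\Pi$, and $s\vDash\mathcal V_\Xi$ iff $\nu(s)$ exists and lies in $\Xi$. Here $\Pi$ and $\Xi$ are convex polytopes given by affine inequalities, and a symmetric matrix is identified with its lower triangle.

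A *stability formula* is generated by
$$\Phi::=\mathit{true}\mid \alpha\mid\neg\Phi\mid\Phi\wedge\Phi\mid\mathcal P_J(\varphi),\qquad \varphi::=\mathcal X\,\Phi\mid\Phi\,\mathcal U^{\le k}\,\Phi\mid\Phi\,\mathcal U\,\Phi,$$
where $\alpha$ is a mode label, $\mathcal E_\Pi$ or $\mathcal V_\Xi$, and $J\subseteq[0,1]$ is an interval. The semantics is that of PCTL. Formulas given to an algorithm have rational data.

A formula without $\mathcal U$ is *step-bounded*. Its *depth* is the largest sum of step bounds along a branch of its parse tree, with $\mathcal X$ counting as one. Stability formulas contain neither polytope labels on $x$ nor the finite-horizon moment operators of [4], whose horizon-zero case includes such labels.

### 2.1 Bounded Systems

**Definition 1.** An MJLS is *bounded* if $\sup_k\mathbb E_s|x_k|^2<\infty$ for every state $s$.

The purpose of the stability operators is to reason about selected initial states of systems that may be unstable elsewhere. The following lemma reduces that situation to a bounded system.

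**Lemma 1.** *Let $\mathfrak J$ be an MJLS and $I$ a finite set of rational states. One can decide in polynomial time whether $\nu(s)$ exists for all $s\in I$. Suppose it does. Let $X_\theta$ be the span of all $x$ such that $(x,\theta)$ is reachable from $I$, and let $X=\bigcup_\theta X_\theta\times\{\theta\}$. Then one can compute in polynomial time a bounded MJLS that has the same transitions as $\mathfrak J$ on $X$ and moves every state into $X$ in one step.*

The set $X$ is closed under successors, so both systems satisfy the same formulas on $X$. Polytopes of initial states are covered by putting their vertices into $I$.

*Example 1.* Let the modes $+1$ and $-1$ be drawn independently and uniformly, with $A_{\pm1}=\left[\begin{smallmatrix}1&\pm1\\0&1/2\end{smallmatrix}\right]$. This system is bounded but not mean-square stable. Its first forecast is $\mu((y,u),\theta)=(y+\theta u,0)$.

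## 3 Stability Labels along Paths

Let $\mathfrak J$ be bounded. We lift a state to $z^{(1)}(x,\theta)=e_\theta\otimes x$ and $z^{(2)}(x,\theta)=e_\theta\otimes xx^{\mathsf T}$. These are $m$-tuples of vectors and of symmetric matrices, respectively. A letter acts on the lifts by the linear maps
$$B_a(e_\theta\otimes x)=e_{\theta\cdot a}\otimes A_\theta x,\qquad T_a(e_\theta\otimes Z)=e_{\theta\cdot a}\otimes A_\theta ZA_\theta^{\mathsf T}.$$
For $w=a_1\cdots a_k$ we put $T_w=T_{a_k}\cdots T_{a_1}$, and likewise for $B_w$.

The means $\mathcal B=\sum_ap_aB_a$ and $\mathcal T=\sum_ap_aT_a$ are the usual moment operators [8]. Their powers are bounded, so these have Cesàro limits $B_\infty$ and $T_\infty$. The map $T_\infty$ is the projection onto the kernel of $\mathrm{id}-\mathcal T$ along its image, and similarly for $B_\infty$. Both are therefore rational and computable in polynomial time.

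Summing the $m$ components of $B_\infty z^{(1)}(s)$ gives $\mu(s)$, and summing those of $T_\infty z^{(2)}(s)$ gives $\nu(s)$. Since $B_\infty\mathcal B=B_\infty$ and $T_\infty\mathcal T=T_\infty$, the processes $B_\infty B_{W_k}$ and
$$M_k=T_\infty T_{W_k}$$
are martingales. Hence so are $\mu(s_k)$ and $\nu(s_k)$.

**Phantom States.** The martingale $\mu(s_k)$ is bounded in $L^2$, whereas $\nu(s_k)$ is only known to be bounded in $L^1$. The second forecast may thus be carried by ever rarer paths.

**Definition 2.** A state $s$ is a *phantom* if $x_k\to0$ almost surely from $s$, but $\mathbb E_s|x_k|^2\not\to0$. An MJLS without phantoms is *phantom-free*.

*Example 2.* Let $n=1$, and draw $A_1=1/5$ and $A_2=7/5$ independently and uniformly. As $(A_1^2+A_2^2)/2=1$, the system is bounded and $\nu(x,\theta)=A_\theta^2x^2$. As $A_1A_2<1$, almost every path tends to zero. So every state with $x\ne0$ is a phantom.

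By uniform integrability, a system with a bounded moment of some order above two is phantom-free. This applies to Example 1. In general, the property has an algebraic characterization.

**Theorem 1.** *For a bounded MJLS $\mathfrak J$, the following are equivalent:*

- *(a) $\mathfrak J$ is phantom-free;*
- *(b) $T_\infty T_wT_\infty=T_\infty$ for all $w\in\Sigma^*$;*
- *(c) $\sum_k\mathbb E\|M_{k+1}-M_k\|<\infty$.*

*These conditions are decidable in polynomial time. If they hold, the sum in (c) is at most $2^{\mathrm{poly}(|\mathfrak J|)}$.*

**Freezing of Labels.** Convergence of a forecast does not by itself make a label settle, since the limit may lie on or very near a facet of the polytope. Our main estimate is insensitive to this. Signs below take values in $\{-,0,+\}$.

**Theorem 2.** *Let $\mathfrak J$ be bounded. There is $K\le2^{\mathrm{poly}(|\mathfrak J|)}$ such that, for every state $s$, every real affine function $\ell$ and every $k$,*
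$$\Pr\nolimits_s\big(\text{the sign of }\ell(\mu(s_j))\text{ is not constant over }j\ge k\big)\le2e^{-k/K}.$$
*If $\mathfrak J$ is phantom-free, the same holds with $\nu$ in place of $\mu$.*

The proof compares the distance of the forecast from the hyperplane $\ell=0$ with the total movement that is still expected of it. This ratio is invariant under scaling. When the distance dominates, it changes slowly while the expected movement shrinks. When it does not, the forecast has a fixed chance to escape within a fixed number of steps.

*Example 3.* Start Example 1 in $((-1,1),+1)$. The first coordinate of $\mu(s_k)$ is $\sum_{j=1}^k\theta_j2^{-j}$, which can cross the level $1/3$ arbitrarily late. For any level, however, at most one of its $2^k$ equally likely values at step $k$ is close enough for a later sign change.

## 4 Model Checking the Unbounded Until

We call a stability formula *admissible* for a bounded MJLS $\mathfrak J$ if it contains no $\mathcal V$ operator or if $\mathfrak J$ is phantom-free.

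**A Single Until.** Once its stability labels have frozen, a path is governed by the finite chain $P$ alone. This yields a step bound that is valid on the entire state space.

**Theorem 3.** *Let $\mathfrak J$ be bounded. There is $K'\le2^{\mathrm{poly}(|\mathfrak J|)}$ with the following property. Let $\Psi_1,\Psi_2$ be admissible step-bounded formulas of depth at most $h\ge1$, whose polytopes use at most $b\ge1$ inequalities in total. Then, for all $\delta\in(0,1)$, all $k\ge K'(h+\log_2(2b/\delta))$ and all states $s$,*
$$0\le\Pr\nolimits_s(\Psi_1\,\mathcal U\,\Psi_2)-\Pr\nolimits_s(\Psi_1\,\mathcal U^{\le k}\,\Psi_2)\le\delta.$$

In particular, these probabilities are computable to any precision at rational states. An exponential step bound is unavoidable, as a two-mode chain that leaves its first mode with probability $2^{-N}$ shows.

**Nested Formulas.** For a tolerance $\delta$, we define lower and upper satisfaction sets $\mathrm{Sat}^-_\delta$ and $\mathrm{Sat}^+_\delta$ in the manner of [15]. Both are exact on $\mathit{true}$ and on atomic propositions. Conjunction is intersection, and $\mathrm{Sat}^\pm_\delta(\neg\Phi)$ is the complement of $\mathrm{Sat}^\mp_\delta(\Phi)$.

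For a path formula $\varphi$, let $\varphi^\pm$ be the event obtained by interpreting its operands by $\mathrm{Sat}^\pm_\delta$. Put
$$I_s=[\Pr\nolimits_s(\varphi^-)-\delta,\ \Pr\nolimits_s(\varphi^+)+\delta]\cap[0,1].$$
Then $s\in\mathrm{Sat}^-_\delta(\mathcal P_J(\varphi))$ iff $I_s\subseteq J$, and $s\in\mathrm{Sat}^+_\delta(\mathcal P_J(\varphi))$ iff $I_s\cap J\neq\emptyset$. The true satisfaction set lies between the lower and the upper one. Only the thresholds are relaxed, while the polytopes remain exact.

**Theorem 4.** *Let $\mathfrak J$ be bounded, $\Phi$ admissible, and $\delta\in(0,1)$ rational. One can compute step bounds of at most $2^{\mathrm{poly}(|\mathfrak J|+|\Phi|)}\log_2(2/\delta)$ for the unbounded untils of $\Phi$ such that the resulting formula $\Phi'$ satisfies*
$$\mathrm{Sat}^-_\delta(\Phi)\subseteq\mathrm{Sat}(\Phi')\subseteq\mathrm{Sat}^+_\delta(\Phi).$$
*Membership of a rational state in $\mathrm{Sat}(\Phi')$ is decidable in space exponential in the size of $\mathfrak J$, $\Phi$, $\delta$ and the state.*

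The formula $\Phi'$ belongs to the step-bounded fragment treated in [4].

### 4.1 Necessity of the Assumptions

With an irreducible chain and invertible dynamics, a single phantom destroys uniform approximation completely.

**Theorem 5.** *Let $\mathfrak J$ be bounded, with $P$ irreducible and all $A_\theta$ invertible. Let $\Xi=[-1,1]^{n(n+1)/2}$. If $\mathfrak J$ has a phantom, then for every $k$ there is a state $s$ with*
$$\Pr\nolimits_s(\mathit{true}\,\mathcal U\,\mathcal V_\Xi)=1\qquad\text{and}\qquad\Pr\nolimits_s(\mathit{true}\,\mathcal U^{\le k}\,\mathcal V_\Xi)=0.$$

For this class of systems, Theorems 1, 3 and 5 thus give a dichotomy that is decidable in polynomial time. Either every until over step-bounded stability formulas is approximated uniformly and at an exponential rate, or one fixed reachability formula has worst-case error one at every horizon.

The next result concerns arbitrary algorithms, which may also take the initial state into account.

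**Theorem 6.** *Consider MJLSs with $n\le5$ and independent switching, a rational initial state $s$, and Boolean combinations $\Psi_1,\Psi_2$ of atomic propositions. In each of the following settings, it is undecidable whether $\Pr_s(\Psi_1\,\mathcal U\,\Psi_2)>0$:*

1. *the system is bounded, and mode labels and $\mathcal V$ operators are used;*
2. *$\sup_k\mathbb E|x_k|<\infty$ from every state, and mode labels and $\mathcal E$ operators are used;*
3. *the system is bounded and phantom-free, and mode labels and $\mathcal E$ operators are used;*
4. *every $A_\theta$ is a contraction in the maximum norm, and a polytope label on $x$ is used.*

*In settings 1, 2 and 4, this holds even under the promise that the probability is $0$ or $1$. There, no algorithm approximates it with error below $1/2$.*

Setting 3 shows that the tolerance in Theorem 4 is needed. Setting 4 is a routine consequence of the classical matrix encoding of Post's correspondence problem [12,13] and is included for comparison.

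### 4.2 Discussion on Scope

Our procedure uses rational arithmetic only and computes no eigenvalues. The polynomials in our bounds have not been optimized, however, and we do not claim that exponential space is necessary.

The positive results do not cover initial states whose second moment diverges. This includes the nonzero states of the running example in [4]. Setting 2 of Theorem 6 shows that bounded first absolute moments are not enough for an extension to such states.

## 5 Conclusion

For rational MJLSs with bounded second moments, the stability operators are easier to reason about over an infinite horizon than ordinary polytope labels. First-moment labels freeze at a uniform exponential rate, and so do second-moment labels in the absence of phantoms. In these cases the step-bounded fragment approximates every stability formula, although exact checking is undecidable. The optimal complexity of this approximation remains to be determined.

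## A Appendix

### A.1 Auxiliary Facts

We use the following facts from [17]. An $L^1$-bounded martingale converges almost surely to an integrable limit, and an $L^2$-bounded one converges in $L^2$. The conditional expectations of an integrable function of the letters, given $W_k$, converge to it almost surely and in $L^1$. A non-negative supermartingale with initial value $c$ reaches $1$ with probability at most $c$.

**Word Bases.** Let $C_a$, $a\in\Sigma$, be rational $d\times d$ matrices. Put $\hat C_w=C_w\oplus1$ and $D=d^2+1$. As in [16], start with $U=\{\varepsilon\}$. Add $ua$ to $U$, for $u\in U$ and $a\in\Sigma$, whenever $\hat C_{ua}$ is linearly independent of the matrices collected so far. In polynomial time this yields at most $D$ words, each shorter than $D$, whose matrices form a basis of the span of all $\hat C_w$.

**Linear Sequences.** A *linear sequence of size $N$* is a sequence $c_k=u^{\mathsf T}C^kv$ with rational data of total bit size $N$. Sums, products and shifts by one step of such sequences have polynomial size, using direct sums and Kronecker products. The expectation of a rational linear or quadratic function of $C_{W_k}$ is a linear sequence of polynomial size, since
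$$\mathbb E\,C_{W_k}=\Big(\sum_ap_aC_a\Big)^k,\qquad \mathbb E[C_{W_k}\otimes C_{W_k}]=\Big(\sum_ap_aC_a\otimes C_a\Big)^k.$$

**Lemma 2.** *Let $c_k\ge0$ be a linear sequence of size $N$.*

- *(i) It is bounded iff its Cesàro means are bounded, and this is decidable in polynomial time.*
- *(ii) If its Cesàro means tend to zero, then $c_k\to0$ and $\sum_k\sqrt{c_k}\le2^{\mathrm{poly}(N)}$.*

*Proof.* The function $g(t)=\sum_kc_kt^k=u^{\mathsf T}(\mathrm{id}-tC)^{-1}v$ is a quotient of coprime integer polynomials that are computable in polynomial time. By Pringsheim's theorem for series with non-negative coefficients, the radius of convergence $r$ is infinite or is the least positive pole of $g$.

(i) Bounded Cesàro means give $g(t)=O(1/(1-t))$ as $t\uparrow1$. Thus $(1-t)g(t)$ has no pole in $(0,1]$, a condition that Sturm's algorithm decides. Conversely, this condition gives $r\ge1$ and $g(t)=O(1/(1-t))$. Since $|g(t)|\le g(|t|)$ in the unit disc, all poles on the unit circle are then simple. So $c_k$ is bounded by partial fractions.

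(ii) Now $(1-t)g(t)\to0$ as $t\uparrow1$, so $1$ is not a pole and $r>1$. Apply Cauchy's root bound to the denominator of $g$ expanded around $1$. This gives a rational $t\in(1,r)$ of polynomial size. By Cauchy–Schwarz,
$$\sum_k\sqrt{c_k}\le\sqrt{g(t)\,t/(t-1)},$$
and the radicand is a rational number of polynomial size. ∎

**Moment Bounds.** Let $\mathfrak J$ be bounded, and write $z=z^{(2)}$. Let $\mathcal Z$ be the space of $m$-tuples of symmetric matrices. Let $\mathcal Z_+$ be its cone of positive semidefinite tuples, with the induced order $\preceq$. The trace of a tuple is the sum of the traces of its components, so $|Z|\le\operatorname{tr}Z$ on $\mathcal Z_+$. The maps $T_w$ and $T_\infty$ preserve $\mathcal Z_+$.

Let $A_{\theta,w}$ be the product of the state matrices met when reading $w$ from mode $\theta$, and let $\mathbf 1$ be the tuple of identity matrices. The linear sequence
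$$\gamma_k=\sum_\theta\mathbb E|A_{\theta,W_k}|^2=\operatorname{tr}\mathcal T^k\mathbf 1$$
is bounded. From $T_w(e_\theta\otimes Z)=e_{\theta\cdot w}\otimes A_{\theta,w}ZA_{\theta,w}^{\mathsf T}$ and the analogous formula for $B_w$, we get
$$\mathbb E\|T_{W_k}\|\le\gamma_k,\qquad\mathbb E\|B_{W_k}\|^2\le\gamma_k.\tag{1}$$

Put $q(s)=\operatorname{tr}T_\infty z(s)=\operatorname{tr}\nu(s)$. In each mode, this is a positive semidefinite quadratic form in $x$. We have
$$q(s)=0\iff\mathbb E_s|x_k|^2\to0.\tag{2}$$
Indeed, $q(s)$ is the Cesàro limit of $\mathbb E_s|x_k|^2=\operatorname{tr}\mathcal T^kz(s)$. If it vanishes, then $\mathcal T^kz(s)\to0$ along a subsequence. The whole sequence then tends to zero because the powers of $\mathcal T$ are bounded.

We write $N_\theta$ for the subspace $\{x: q(x,\theta)=0\}$.

### A.2 Proofs

**Proof of Lemma 1.** If $\nu(s)$ exists for a rational state $s$, then the linear sequence $\mathbb E_s|x_k|^2$ is bounded by Lemma 2(i). Conversely, if it is bounded, the entries of $\mathbb E_s[x_kx_k^{\mathsf T}]$ are bounded linear sequences. These have Cesàro limits, being finite sums of terms $c\zeta^k$ with $|\zeta|=1$ plus a null sequence. So Lemma 2(i) provides the test.

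Boundedness of the second moment passes to successors and to linear combinations within a mode. It therefore holds on $X$. Bases of the $X_\theta$ are found by propagating vectors along transitions and keeping the linearly independent ones, of which there are at most $mn$. Let $Q_\theta$ be the orthogonal projection onto $X_\theta$, and replace $A_\theta$ by $A_\theta Q_\theta$. In the new system, $(x,\theta)$ has the successors that $(Q_\theta x,\theta)\in X$ has in $\mathfrak J$. ∎

**Proof of Theorem 1.** Put $\Delta_k=M_{k+1}-M_k$. Condition (b) is linear in $T_w\oplus1$, so it can be tested on a word basis in polynomial time.

*(c) implies (a).* By (c), $M_k$ converges in $L^1$. If $x_k\to0$ almost surely from $s$, then $M_kz(s)=T_\infty z(s_k)\to0$ almost surely, hence in $L^1$. Its constant mean $T_\infty z(s)$ therefore vanishes. By (2), $s$ is no phantom.

*(a) implies (b).* By (1), $M_k$ converges almost surely to an integrable $M_\infty$. Put $\Lambda=\mathbb EM_\infty$.

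We have $M_\infty=M'_\infty T_{W_k}$, where $M'_\infty$ is a copy of $M_\infty$ that is independent of $W_k$. Taking $k=1$ gives $\Lambda\mathcal T=\Lambda$, and thus $\Lambda T_\infty=\Lambda$. For general $k$ we obtain
$$\mathbb E[M_\infty\mid W_k]=\Lambda T_{W_k}=\Lambda M_k.\tag{3}$$
Letting $k\to\infty$ yields $M_\infty=\Lambda M_\infty$, so $\Lambda^2=\Lambda$. Also $T_\infty\Lambda=\Lambda$, since $T_\infty M_k=M_k$. The map $\Lambda$ preserves $\mathcal Z_+$. So does $T_\infty-\Lambda$, by Fatou's lemma.

We claim that $x_k\to0$ almost surely from every state of $Y=\{s:\Lambda z(s)=0\}$. In each mode, $Y$ is the kernel of a positive semidefinite form and hence a subspace. It is closed under successors because $\Lambda z(s)=\sum_ap_a\Lambda z(s\cdot a)$.

Let $s\in Y$. The variable $M_\infty z(s)\in\mathcal Z_+$ has mean zero, so $q(s_k)\to0$ almost surely. As $\mathbb E_sq(s_k)$ is constant, uniform integrability gives $\mathbb E_s\sqrt{q(s_k)}\to0$. Hence $\mathbb E_s\operatorname{dist}(x_k,N_{\theta_k})\to0$.

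Split $x_k$ into its orthogonal projection onto $N_{\theta_k}$ and a remainder. By (2), the contribution of the projection dies out. By boundedness, there is thus a constant $c$, independent of $k$, with
$$\limsup_{j\to\infty}\mathbb E_s|x_{k+j}|\le c\,\mathbb E_s\operatorname{dist}(x_k,N_{\theta_k}).$$
So $\mathbb E_s|x_k|\to0$ for all $s\in Y$. Applying this to bases of the subspaces, we find $k_0\ge1$ with $\mathbb E_s|x_{k_0}|\le|x|/2$ for all $s=(x,\theta)\in Y$. Iteration gives $\sum_k\mathbb E_s|x_k|<\infty$, which proves the claim.

Suppose now that $\Lambda\ne T_\infty$. Since $\mathcal Z_+$ spans $\mathcal Z$, there is $Z\in\mathcal Z_+$ with $Z'=(T_\infty-\Lambda)Z\neq0$. Then $Z'\in\mathcal Z_+$, $\Lambda Z'=0$ and $T_\infty Z'=Z'$. Write $Z'$ as a finite sum of lifts $z(s)$. All these states lie in $Y$, and at least one has $q(s)>0$. By the claim and (2), that state is a phantom, contrary to (a).

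Thus $\Lambda=T_\infty$, and (3) shows that $M_k$ converges in $L^1$. In particular, $d_k=\mathbb E\|\Delta_kT_\infty\|\to0$.

On the other hand, $\Delta_{k+1}T_\infty=\Delta'_kT_{a_1}T_\infty$, where $\Delta'_k$ is a copy of $\Delta_k$ that is independent of $a_1$. Averaging over $a_1$ turns this into $\Delta'_kT_\infty$. Jensen's inequality therefore gives $d_k\le d_{k+1}$. Hence all $d_k$ vanish, so $M_kT_\infty=T_\infty$ for all $k$. This is (b), since every word has positive probability.

*(b) implies (c), with the stated bound.* Let $\rho=T_\infty\mathbf 1$, and let $O_\theta$ be the orthogonal projection onto the range of $\rho_\theta$. Define $O$ on $\mathcal Z$ by $(OZ)_\theta=O_\theta Z_\theta O_\theta$. All these objects are rational and of polynomial size.

For each $Z$ there is $c$ with $-c\rho\preceq OZ\preceq c\rho$. By (b), $M_k\rho=\rho$, so $-c\rho\preceq M_kOZ\preceq c\rho$. Thus $M_kOZ$ is a bounded martingale, and its increments tend to zero in $L^2$.

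Let $Z$ range over the orthogonal basis $e_\theta\otimes(e_ie_j^{\mathsf T}+e_je_i^{\mathsf T})$, $i\le j$, and put $\alpha_k=\sum_Z\mathbb E|\Delta_kOZ|^2$. This linear sequence tends to zero, and $\mathbb E\|\Delta_kO\|\le\sqrt{\alpha_k}$.

Next, consider the non-negative linear sequence
$$\beta_k=\sum_\theta\mathbb E\big|(\mathrm{id}-O_{\theta\cdot W_k})A_{\theta,W_k}\big|^2=\sum_\theta\operatorname{tr}\big((\mathrm{id}-O_\theta)(\mathcal T^k\mathbf 1)_\theta\big).$$
Its Cesàro limit is $\sum_\theta\operatorname{tr}((\mathrm{id}-O_\theta)\rho_\theta)=0$, so $\beta_k\to0$ by Lemma 2(ii). For any matrices $A,Z$ and any orthogonal projection $Q$,
$$|AZA^{\mathsf T}-QAZA^{\mathsf T}Q|\le2\,|(\mathrm{id}-Q)A|\,|A|\,|Z|.$$
By Cauchy–Schwarz, it follows that $\mathbb E\|(\mathrm{id}-O)T_{W_k}\|\le2\sqrt{\beta_k\gamma_k}$.

Finally, write $k=i+j$ with $j\in\{i,i+1\}$. Then $\Delta_k=\Delta'_jT_{W_i}$, with a copy $\Delta'_j$ of $\Delta_j$ that is independent of $W_i$. Inserting $O+(\mathrm{id}-O)$ between the factors and using (1), we get
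$$\mathbb E\|\Delta_k\|\le\sqrt{\alpha_j\gamma_i^2}+2\|T_\infty\|\sqrt{\beta_i\gamma_i(\gamma_j+\gamma_{j+1})^2}.$$
For either choice of $j$, both radicands are non-negative linear sequences in $i$ that have polynomial size and tend to zero. Lemma 2(ii) bounds the sum over $k$ by $2^{\mathrm{poly}(|\mathfrak J|)}$. ∎

**Proof of Theorem 2.** Let $(C_a,H)$ be $(B_a,B_\infty)$ or, in the phantom-free case, $(T_a,T_\infty)$, written as rational $d\times d$ matrices. Let $\mathcal F$ be the real vector space of functions on $\Sigma^*$ generated by the constant $1$ and the entries of $w\mapsto HC_w$. It contains $w\mapsto\ell(\mu(s\cdot w))$, respectively $w\mapsto\ell(\nu(s\cdot w))$, for all $s$ and $\ell$.

For $f\in\mathcal F$, the process $f(W_k)$ is a martingale. The shifted function $f_w(v)=f(wv)$ again belongs to $\mathcal F$. Let $U$ and $D$ describe a word basis for the $C_a$, and define
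$$\sigma(f)=\sum_{k\ge0}\mathbb E|f(W_{k+1})-f(W_k)|,\qquad\operatorname{osc}(f)=\max_{|w|\le D}|f(w)-f(\varepsilon)|.$$

*Step 1: constants.* We show that there is an integer $G\le2^{\mathrm{poly}(|\mathfrak J|)}$, with $G\ge\max(4,D,p^{-D})$, that has two properties.

- (P1) For each word $w$ there are $c_u$, $u\in U$, with $\sum_u|c_u|\le G^{|w|}$ and $f_w=\sum_uc_uf_u$ for all $f\in\mathcal F$.
- (P2) $\sigma(f)\le G\operatorname{osc}(f)$ for all $f\in\mathcal F$.

Every $f\in\mathcal F$ is a linear functional of $\hat C_w$. Hence $\hat C_w=\sum_uc_u\hat C_u$ implies $f_w=\sum_uc_uf_u$. By Cramer's rule, the coefficients for the words $ua$ with $u\in U$ have polynomial size. Induction on $|w|$ gives (P1).

For (P2), we first note that each generator of $\mathcal F$ has $\sigma\le2^{\mathrm{poly}(|\mathfrak J|)}$. For $T_a$, this is Theorem 1. For $B_a$, the martingale $B_\infty B_{W_k}$ is $L^2$-bounded by (1). The mean squares of its increments thus form a linear sequence that tends to zero, and Lemma 2(ii) applies.

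A function in $\mathcal F$ is determined by its values on $U$, and the generators take rational values of polynomial size there. By Cramer's rule, $f-f(\varepsilon)$ is therefore a combination of generators with coefficients at most $2^{\mathrm{poly}(|\mathfrak J|)}\operatorname{osc}(f)$ in absolute value. Since $\sigma$ is a seminorm that vanishes on constants, (P2) follows.

Put $\kappa=G^{-2}$. The first $D$ terms of $\sigma(f)$ sum to $\sigma(f)-\mathbb E\sigma(f_{W_D})$. This sum is at least $p^D\operatorname{osc}(f)\ge\operatorname{osc}(f)/G$. With (P2), we obtain
$$\operatorname{osc}(f)\le G\sigma(f),\qquad\mathbb E\sigma(f_{W_{jD}})\le(1-\kappa)^j\sigma(f).\tag{4}$$
Moreover, $f^\infty=\lim_kf(W_k)$ exists almost surely, and $\mathbb E|f^\infty-f(W_k)|\le\mathbb E\sigma(f_{W_k})$.

*Step 2: a potential.* Let $L=2G^3$ and
$$\phi(f)=\min\{1,\ L\sigma(f)/|f(\varepsilon)|\}.$$
We set $\phi(f)=0$ if $\sigma(f)=0$, in which case $f$ is constant. We set $\phi(f)=1$ if $f(\varepsilon)=0<\sigma(f)$.

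Suppose that $0<\phi(f)<1$. By (4), $\operatorname{osc}(f)<\frac\kappa2|f(\varepsilon)|$. So $f$ has constant sign on words of length at most $D$, and
$$\mathbb E\phi(f_{W_D})\le\frac{1-\kappa}{1-\kappa/2}\,\phi(f)\le(1-\kappa/2)\,\phi(f).\tag{5}$$
Both conclusions are trivial if $\phi(f)=0$.

As $\phi\le1$, it follows that $\phi(f_{W_{jD}})$ is a supermartingale for every $f$. The sign of $f(W_k)$ can change only if this supermartingale takes the value $1$. Therefore
$$\Pr(\text{the sign of }f(W_k)\text{ ever changes})\le\phi(f).\tag{6}$$

*Step 3: the limit is not concentrated at zero.* Put
$$\eta=\frac1{4G^2},\qquad k_1=D\lceil G^2\ln(8G^2)\rceil,\qquad t=\frac{G^{-k_1-2}}8.$$
We claim that $\sigma(f)=1$ implies $\Pr(|f^\infty|>t)>\eta$.

Assume otherwise. Conditioning on the first letters being $u\in U$ gives $\Pr(|f_u^\infty|>t)\le\eta/p^D\le1/(4G)$. There are at most $G$ words in $U$. So, with probability at least $3/4$, all the limits $f_u^\infty$, evaluated on the same letter sequence, are at most $t$ in absolute value. On this event, (P1) gives $|f_w^\infty|\le G^{|w|}t$ for every $w$.

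By Markov's inequality, $|f_w^\infty-f(w)|\le2\sigma(f_w)$ holds with probability at least $1/2$. The two events intersect, so
$$|f(w)|\le G^{|w|}t+2\sigma(f_w)\qquad\text{for every word }w.$$
Taking expectations at length $k_1$ and using (4), we get
$$\mathbb E|f(W_{k_1})|\le\frac1{8G^2}+\frac2{8G^2}<\frac1{2G^2}.$$
By (P2), however, $\operatorname{osc}(f)\ge1/G$. Thus $|f(w)|\ge1/(2G)$ for some $w$ with $|w|\le D\le k_1$. Since $|f(W_k)|$ is a submartingale, $\mathbb E|f(W_{k_1})|\ge p^D/(2G)\ge1/(2G^2)$. This contradiction proves the claim.

*Step 4: contraction.* Put $k_2=D\lceil G^2\ln(16L/(\eta t))\rceil$, which is at most polynomial in $G$. We show that
$$\mathbb E\phi(f_{W_{k_2}})\le(1-\eta/4)\,\phi(f)\qquad\text{for all }f\in\mathcal F.\tag{7}$$
If $\phi(f)<1$, this follows from (5) and the supermartingale property.

If $\phi(f)=1$, scale $f$ so that $\sigma(f)=1$, which does not affect $\phi$. By (4), $\mathbb E\sigma(f_{W_{k_2}})\le\eta t/(16L)$. By Markov's inequality, each of the events
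$$\sigma(f_{W_{k_2}})>\frac t{4L}\qquad\text{and}\qquad|f^\infty-f(W_{k_2})|>\frac t2$$
has probability at most $\eta/4$. By Step 3, with probability at least $\eta/2$ neither occurs and $|f^\infty|>t$. In that case $\phi(f_{W_{k_2}})\le1/2$. This proves (7).

Now iterate (7), and apply (6) at the last multiple of $k_2$ that does not exceed $k$. The probability of a sign change from step $k$ on is at most
$$(1-\eta/4)^{\lfloor k/k_2\rfloor}\le2e^{-k/K},\qquad K=4k_2/\eta\le2^{\mathrm{poly}(|\mathfrak J|)}.$$
In the phantom-free case, we take the larger of the two values of $K$. ∎

**Proof of Theorem 3.** Let $\chi(s)$ be the vector of signs of the affine functions describing the polytopes, evaluated at the respective forecasts of $s$. It determines all stability labels that occur in $\Psi_1$ and $\Psi_2$. Call $s$ *calm* if $\chi(s\cdot w)=\chi(s)$ for all $|w|\le h$.

For a sign vector $\chi$, replace the stability labels in $\Psi_2$ by the truth values that $\chi$ prescribes. Let $\Theta(\chi)$ be the set of modes that satisfy the resulting formula in the finite chain $P$. The truth of $\Psi_2$ at a state depends only on the modes and labels within $h$ steps. So a calm state $s=(x,\theta)$ satisfies $\Psi_2$ iff $\theta\in\Theta(\chi(s))$.

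Fix $i$, and let $\tau$ be the first $j\ge i$ such that $s_j$ is not calm. Given the path up to a finite $\tau$, the sign vector changes within the next $h$ steps with probability at least $p^h$. Theorem 2 and a union bound therefore give
$$\Pr\nolimits_s(\tau<\infty)\le2b\,p^{-h}e^{-i/K}.$$

Suppose that $\tau=\infty$ and that the path satisfies $\Psi_1\,\mathcal U\,\Psi_2$ but not $\Psi_1\,\mathcal U^{\le2i}\,\Psi_2$. Then $\chi(s_j)=\chi(s_i)$ for all $j\ge i$. The modes, started at $\theta_i$, hit $\Theta(\chi(s_i))$ eventually, but only after more than $i$ steps.

From any mode that can reach this set, it is hit within $m$ steps with probability at least $p^m$. Conditioning on $s_i$, we conclude that
$$\Pr\nolimits_s(\Psi_1\,\mathcal U\,\Psi_2)-\Pr\nolimits_s(\Psi_1\,\mathcal U^{\le2i}\,\Psi_2)\le2b\,p^{-h}e^{-i/K}+(1-p^m)^{\lfloor i/m\rfloor}.$$
Both $K$ and $p^{-m}$ are at most $2^{\mathrm{poly}(|\mathfrak J|)}$. Choosing $i=\lfloor k/2\rfloor$ and a large enough $K'\le2^{\mathrm{poly}(|\mathfrak J|)}$ makes each summand at most $\delta/2$. ∎

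**Proof of Theorem 4.** We traverse the parse tree from the leaves to the root. When an unbounded until is met, its operands have already been made step-bounded. We give it the step bound of Theorem 3, taking for $K'$ the universal upper bound $2^{\mathrm{poly}(|\mathfrak J|)}$.

The inclusions follow by structural induction, and the Boolean cases are immediate. Consider $\mathcal P_J(\varphi)$ and its translation $\mathcal P_J(\varphi')$. Path formulas are monotone in their operands. So the induction hypothesis and Theorem 3 give
$$\Pr\nolimits_s(\varphi^-)-\delta\le\Pr\nolimits_s(\varphi')\le\Pr\nolimits_s(\varphi^+).$$
Hence $\Pr_s(\varphi')\in I_s$, which yields both inclusions.

An unbounded until raises the depth from $h\ge1$ to at most $h+\lceil K'(h+\log_2(2b/\delta))\rceil$. There are at most $|\Phi|$ levels, and the original step bounds are at most $2^{|\Phi|}$. This gives the stated bound on all step bounds and on the depth of $\Phi'$.

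Finally, evaluate $\Phi'$ at the given state by depth-first recursion over successors. The recursion depth is exponential, and all states and probabilities that occur have exponential bit size. Labels are evaluated using $B_\infty$ and $T_\infty$. ∎

**Proof of Theorem 5.** Since $q(s)=\sum_ap_aq(s\cdot a)$, we have $A_\theta N_\theta\subseteq N_{\theta'}$ whenever $P(\theta,\theta')>0$. Invertibility gives $\dim N_\theta\le\dim N_{\theta'}$. By irreducibility, all these dimensions agree, so $A_\theta N_\theta=N_{\theta'}$. Consequently, no state with $q>0$ has a successor with $q=0$.

Let $(x,\theta)$ be a phantom. By (2), $q(x,\theta)>0$, so $\nu\ne0$ at each of the finitely many states reachable within $k$ steps. Replacing $x$ by $\lambda x$ multiplies these forecasts by $\lambda^2$. For large $\lambda$, none of them lies in $\Xi$.

From $(\lambda x,\theta)$, we still have $x_j\to0$ almost surely. Thus $\nu(s_j)\to0$, and $\mathcal V_\Xi$ eventually holds. ∎

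**Proof of Theorem 6.** We reduce from Post's correspondence problem [13]. Given pairs $(g_i,h_i)$, $1\le i\le r$, of non-empty words over $\{1,2\}$, it is undecidable whether some non-empty index sequence yields equal concatenations. Let $[g]$ be the value of $g$ in base three, which determines $g$.

*The common part.* We use modes $0,1,\dots,r$, each drawn with probability $\pi_\theta=\frac3{4(r+1)}$, and modes $+$ and $-$, each drawn with probability $\pi_\pm=\frac18$. Modes $1,\dots,r$ are labelled $\mathit{work}$, and modes $\pm$ are labelled $\mathit{jump}$. Define linear maps on $\mathbb R^3$ by
$$R_iu=\big(3^{|g_i|}u_1+[g_i]u_3,\ 3^{|h_i|}u_2+[h_i]u_3,\ u_3\big),\qquad R_0u=(0,0,u_3),\qquad R_\pm u=u.$$
Choose a rational $\lambda>0$ such that every $\lambda R_\theta$ has operator norm at most $1/2$ for the maximum norm. The variables $u$ evolve by $u'=\lambda R_\theta u$. We start in mode $0$ with $u=(0,0,1)$ and all further variables equal to zero. Put $\ell=(1,-1,0)$ and $\bar R=\sum_\theta\pi_\theta\lambda R_\theta$.

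At step $k$, the vector $u$ equals $\lambda^k([g],[h],1)$. Here $g$ and $h$ are the concatenations selected by the work modes since the last occurrence of mode $0$. Call a state in a work mode $i$ *successful* if $\ell R_iu=0$. If the instance has no solution, no successful state is reachable. If it has one, then mode $0$ followed by this solution almost surely occurs infinitely often, and so do successful states.

*Setting 4.* Use the variables $u$ alone, and label the polytope $\{u\in[0,1]^3:u_1=u_2\ge u_3\}$. The inequality excludes the empty index sequence. The polytope is thus reached with probability $1$ if there is a solution, and with probability $0$ otherwise.

*Setting 2.* Add a scalar $\xi$. Let $\xi'=0$ in modes $0,\dots,r$, and let $\xi'=4\xi+cu$ in modes $\pm$, where $c=4\ell(\mathrm{id}-\bar R)$. Averaged over the mode, $|\xi'|$ is at most $|\xi|+|cu|/4$. Since $u$ decays geometrically, first absolute moments are bounded.

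The function $F(x)=\xi+\ell u$ satisfies $\sum_\theta\pi_\theta F(A_\theta x)=F(x)$. Hence $\mathbb E_{(x,\theta)}F(x_k)=F(A_\theta x)$ for $k\ge1$. As $u$ tends to zero, $\mu(x,\theta)=(0,0,0,F(A_\theta x))$. In a work mode $i$, we have $F(A_ix)=\lambda\ell R_iu$. So $\mathit{work}\wedge\mathcal E_{\{0\}}$ holds exactly at successful states. It is eventually reached with probability $1$ or $0$, according to whether there is a solution.

*Setting 3.* Keep $c$ and $F$, but let $\xi'=\xi$ in modes $0,\dots,r$ and $\xi'=\xi+cu$ in modes $\pm$. The identity for $F$ and the formula for $\mu$ remain valid. All paths from a given state now stay in a common bounded set, so the system is bounded and phantom-free. Before the first jump, $\xi=0$. Therefore $\neg\mathit{jump}\ \mathcal U\ (\mathit{work}\wedge\mathcal E_{\{0\}})$ has positive probability iff there is a solution.

*Setting 1.* Add $\xi\in\mathbb R^2$. Let $\xi'=0$ in modes $0,\dots,r$, and let $\xi'=\pm2\xi+(cu,u_3)$ in modes $\pm$, where now $c=4\ell(\mathrm{id}-\lambda\bar R)$. Averaged over the mode, $|\xi'|^2$ equals $|\xi|^2+|(cu,u_3)|^2/4$. So the system is bounded.

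For $F(x)=\xi_1\xi_2+u_3\,\ell u$, we compute
$$\sum_\theta\pi_\theta F(A_\theta x)=\xi_1\xi_2+\tfrac14u_3\,cu+\lambda u_3\,\ell\bar Ru=F(x).$$
As before, the $(\xi_1,\xi_2)$-entry of $\nu(x,\theta)$ is therefore $F(A_\theta x)$. In a work mode $i$, this equals $\lambda^2u_3\,\ell R_iu$. Since $u_3>0$ at reachable states, it vanishes there exactly when the state is successful.

Let $\Xi$ consist of the points of $[-1,1]^{15}$ at which this entry is zero. In a work mode, $\nu(x,i)$ is a quadratic function of $u$ alone, because $A_i$ erases $\xi$. It thus lies in $[-1,1]^{15}$ at all sufficiently late steps. Hence $\mathit{work}\wedge\mathcal V_\Xi$ is eventually reached with probability $1$ if there is a solution, and with probability $0$ otherwise. ∎
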